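# Safe Learning from Identifying Histories in Stochastic POMDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A history list is identifying if it determines the hidden state of a partially observable Markov decision process (POMDP). Timmer and Riedmiller based a model-free algorithm for deterministic POMDPs on such lists and asked whether the approach scales to stochastic systems. We prove that identifying lists make stochastic POMDPs learnable, and that they are needed during training only. Given any finite class of history-dependent policies, our algorithm matches every policy in the class that keeps to states which exploration occasionally identifies, even if that policy is never certain of its state. The number of episodes is polynomial. It depends only polylogarithmically on the numbers of policies and candidate identifiers, and not at all on the observation space. No observability condition, model class or value class is required. As consequences, short-memory decodability need only hold with small probability, and agnostic policy learning with a resettable simulator is possible in every finite-state POMDP under single-policy coverage.

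## 1 Introduction

An agent in a POMDP acts on a state that it cannot see. With a known model, it can act optimally on belief states. Without one, finding a good policy may take exponentially many episodes, even with very few hidden states [2]. The main polynomial bounds assume that a short future reveals the state [3], or that every short history decodes it [4]; see [5] for a common generalization. For large observation spaces, they also assume a class of models or value functions that contains the truth.

Timmer and Riedmiller [1] start from a much weaker property: for each state, *some* list of past actions and observations identifies it. In a deterministic system an identified state remains known, so their agent first identifies the state and then follows a Q-function. They ask whether the approach extends to stochastic POMDPs. The obstacle is that one noisy transition destroys the knowledge of the state, and an optimal policy need never regain it.

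We use identifying lists as starting points for experiments. The learned policy does not have to produce them. The problem then has two parts:

1. Learning a policy when a given behavior produces identifying lists now and then, without being told which lists these are.
2. Finding such a behavior by exploration.

Theorem 1 solves the first part for arbitrary observation spaces and arbitrary finite policy classes. It is safe in the sense of [1]: the algorithm terminates on every history space, and its guarantee covers more policies as more states are identified. Theorem 2 solves the second part whenever $l$ random steps identify the state they lead to with probability at least $\kappa$. The decodable POMDPs of [4] are the case $\kappa=1$.

The results also strengthen the agnostic learning theorem of Krishnamurthy, Li and Sekhari [6]. They treat Block MDPs whose reset distribution covers every transition. We treat all finite-state POMDPs, and the reset distribution need only cover one good policy. All our guarantees concern episodes. We do not claim polynomial running time.

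## 2 Basic Facts About Identifying Histories

We consider a POMDP with horizon $T$, finite action space $U$, state space $S$ and observation space $O$. The last two are standard Borel spaces, and all maps are measurable. At time $t<T$, action $u_t$ in state $s_t$ produces $(o_{t+1},s_{t+1})$ from an unknown kernel, which may depend on $t$. We assume a single state $s_0$ at time $0$, since a random initial state can be averaged into the first kernel. We also assume a single state at time $T$, since the final state has no effect.

A policy maps observation sequences to actions. Each policy $\pi$ comes with a known *payoff*, a function of $u_0o_1\dots u_{T-1}o_T$ with values in $[0,1]$. Its expectation is $J(\pi)$. Usually the payoff is the normalized sum of rewards, which are part of the observations. Randomized policies are covered by appending random numbers to the observations and adding a dummy first step.

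As an illustration, take a slippery maze and a robot with a camera. A rare sequence of bumps may pin down the robot's cell. The best route to the goal may never produce such a sequence, and no camera image may ever occur twice. Since single lists can be very unlikely, we work with sets of lists.

**Definition 1.** *History Spaces*
A *roll-in* $\nu_t$ is a repeatable procedure that leaves the system in a random state at time $t$ and shows the learner a record $z$, typically the history so far. Given the state, the future does not depend on $z$. A *pattern* is a set of records. A *history space* with parameters $(N,d,\theta)$ consists of a roll-in $\nu_t$ and a nonempty family $H_t$ of at most $N$ patterns for every $t$, such that

- each $h\in H_t$ has probability at least $\theta$ under $\nu_t$, and
- the laws $b_h$ of the state given $z\in h$, for $h\in H_t$, span a linear space of dimension at most $d$.

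The families $H_0$ and $H_T$ contain only the trivial pattern of all records.

One can always take $d=\min(|S|,N)$. The learner knows the patterns and the parameters, but not the laws $b_h$. An *episode* is one roll-in followed by actions up to time $T$. Given $N$ candidate patterns, $O(\theta^{-2}\log(2N/\delta))$ roll-ins suffice, with probability $1-\delta$, to keep all those of probability at least $2\theta$ and discard all those below $\theta$. We call this *screening*.

**Definition 2.** *Identifying Patterns and Safe Values*
A pattern $h$ *identifies* $s$ if $b_h$ is the point mass at $s$. Let $G_t$ be the set of states identified by patterns in $H_t$. For $0<\zeta<1$, a pair $(s,u)$ at time $t$ is *safe* if $s\in G_t$ and the next state lies outside $G_{t+1}$ with probability at most $\zeta$. The *safe value* $J_\zeta(\pi)$ is the expected payoff when trajectories containing an unsafe pair pay zero. Let $\mathrm{esc}(\pi)$ be the probability that $s_t\notin G_t$ for some $t$.

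Safety concerns only the states that a policy visits. The policy need not know which of them it is in.

**Lemma 1.** *Unsafe Pairs*
From any state and time, and for any way of choosing actions, the probability of meeting an unsafe pair is at most $1/\zeta$ times the probability of visiting an unidentified state. In particular, $J_\zeta(\pi)\ge J(\pi)-\mathrm{esc}(\pi)/\zeta$.

*Proof.* Condition on the trajectory up to the first unsafe pair. Either its state is unidentified, or the next state is unidentified with probability greater than $\zeta$. ∎

**Definition 3.** *Plans*
A *plan* at time $t$ is a tuple $\sigma=(\pi,o_1,\dots,o_t)$. To execute it, the agent continues $\pi$ and computes the payoff as if $\pi$ had been run so far and had observed $o_1,\dots,o_t$. Its first action is $u(\sigma)$, and $\sigma o$ is the plan with $o$ appended. Let $v(s,\sigma)$ be its expected payoff from state $s$. Let $w(s,\sigma)$ be the same with unsafe trajectories paying zero. For a law $b$, the values $v(b,\sigma)$ and $w(b,\sigma)$ are the averages over $b$.

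If $(o,s')$ is drawn from the kernel at $(s,u(\sigma))$, then

$$v(s,\sigma)=\mathbb E\,v(s',\sigma o),\qquad w(s,\sigma)=\mathbf 1[(s,u(\sigma))\text{ safe}]\;\mathbb E\,w(s',\sigma o).\tag{1}$$

Let $W_t\subseteq\mathbb R^{H_t}$ be the space of vectors $(\int g\,db_h)_h$ for bounded functions $g$. It has dimension at most $d$ and contains the *value vector* $(v(b_h,\sigma))_h$ of every plan. Distances in $\mathbb R^{H_t}$ are taken in the maximum norm. The next lemma is the determinant argument familiar from linear bandits [7].

**Lemma 2.** *Few New Directions*
Let $a_1,\dots,a_m\in\mathbb R^{H_t}$. Suppose each $a_k$ is within $\rho/(4\sqrt m)$ of some $a_k^*\in W_t$ with $\|a_k^*\|_\infty\le M$. Suppose also that each $a_k$ has distance greater than $\rho$ from $\{\sum_{j<k}c_ja_j:\|c\|_2\le1\}$. Then $2^m\le(1+4mNM^2/\rho^2)^d$.

*Proof.* Put $r=\rho/2$ and $\Lambda_k=r^2I+\sum_{j<k}a_j^*a_j^{*\top}$. Let $x=\Lambda_k^{-1}a_k^*$ and $c_j=a_j^*\cdot x$ for $j<k$. Then

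$$a_k^*=\sum_{j<k}c_ja_j^*+r^2x,\qquad a_k^*\cdot x=\|c\|_2^2+r^2\|x\|_2^2 .$$

If $a_k^*\cdot x\le1$, then $\|c\|_2\le1$, and $a_k$ is within $r+(1+\sqrt m)\rho/(4\sqrt m)\le\rho$ of $\sum_{j<k}c_ja_j$. This is excluded. Hence $\det\Lambda_{k+1}=(1+a_k^*\cdot x)\det\Lambda_k>2\det\Lambda_k$. On the other hand, $\Lambda_{m+1}-r^2I$ has rank at most $d$ and eigenvalues at most $mNM^2$. Comparing determinants gives the claim. ∎

**Lemma 3.** *A Small Class Containing a Near-Optimal Policy*
Fix finite $S,U,O$, a horizon, a payoff and $\varepsilon>0$. There is a class $\Pi$ with $\ln|\Pi|\le T|S|^2|U||O|\ln(2+T|S||O|/\varepsilon)$ which, for every POMDP on these spaces, contains a policy within $\varepsilon$ of the optimum over all policies.

*Proof.* Round all kernel entries down to multiples of $1/\lceil T|S||O|/\varepsilon\rceil$, and let the missing mass pay zero. Each step loses mass at most $\varepsilon/T$, so the value of each policy drops by an amount in $[0,\varepsilon]$. Put one optimal policy of every possible rounded system into $\Pi$. ∎

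## 3 Solving Stochastic POMDPs with Identifying Histories

Our method has two modules.

1. A learning module computes a Q-function on pairs of patterns and plans, tries the policy it rates highest, and repairs the Q-function if that policy falls short.
2. An exploration module calls the learning module to construct the roll-ins.

We begin with the first. Fix a finite policy class $\Pi$ and $\varepsilon,\delta\in(0,1)$. Let $m$ be the least positive integer with $2^m>(1+(64Tm/\varepsilon)^2N)^d$, so that $m=O(d\log(2dNT/\varepsilon))$. Put

$$\eta=\frac{\varepsilon}{32T\sqrt m},\qquad \zeta=\frac{\eta}{4\sqrt m}=\frac{\varepsilon}{128Tm},\qquad \Delta=16\eta\sqrt m=\frac{\varepsilon}{2T}.\tag{2}$$

By the choice of $m$, no $m$ vectors satisfy the hypotheses of Lemma 2 with $M/\rho\le1/\eta$.

To *measure* a plan at time $t$, we execute it after $n'$ fresh roll-ins and average the payoffs within each pattern. This gives a vector in $[0,1]^{H_t}$. At time $T$ the measurement is exact. For each time $t\ge1$, the algorithm has $m$ slots for plans called *tests*. Column $j$ of the matrix $A_t$ is the stored measurement of test $j$. An empty slot has a zero column and pays zero.

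The backup rests on the following observation. After a safe pair and an observation, the belief is nearly a mixture $q$ of identifying patterns. If it is exactly such a mixture and measurements are exact, the tests have values $p=A^\top q$. Then all vectors $x$ and $c$ satisfy

$$q\cdot x\le c\cdot p+\max(x-Ac),$$

where $\max$ takes the largest entry. The backup uses the best bound of this kind. It is monotone in $x$ and commutes with adding constants, so errors add up over time instead of multiplying.

The vector $p$ cannot be estimated for an observation that occurs only once. We replace it by a prediction, which is corrected whenever it is biased in a direction that the algorithm uses. This correction is the boosting step of multicalibration [8].

In Figure 1, the index $i$ refers to the sample for the time $t$ and first action $u$ of the plan at hand, and $A=A_{t+1}$. We write $\langle x_i\rangle_h$ for the average over the indices with $z_i\in h$. Empty averages are zero, and all choices are made by fixed rules.

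---

**Fig. 1. Safe Q-Learning on Plans**

Initially all slots are empty, and every action is *valid* at every pattern.

1. **Sample.** For each $t<T$, $u\in U$ and $i=1,\dots,n$, run $\nu_t$ to obtain $z_i$, and play $u$ to obtain $o_i$. Then execute the test in a uniformly chosen slot $j$ of time $t+1$, obtaining payoff $r$. Set $y_i=m\,r\,e_j\in\mathbb R^m$, where $e_j$ is the $j$-th unit vector, and set $p_i=0$. Let $\Sigma_t$ be the set of plans at time $t$ whose policy is in $\Pi$ and whose $k$-th observation was sampled at time $k-1$, for every $k$.

2. **Back up.** For $\sigma\in\Sigma_T$, let $Q(h,\sigma)$ be the payoff. For $t=T-1,\dots,0$ and $\sigma\in\Sigma_t$, let $c_i$ attain
$$B_i=\min_{\|c\|_2\le1}\big\{c\cdot p_i+\max\big(Q(\cdot,\sigma o_i)-Ac\big)\big\}.$$
Set $Q(h,\sigma)=\max\{0,\langle B_i\rangle_h\}$ if $u(\sigma)$ is valid at $h$, and $Q(h,\sigma)=0$ otherwise.

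3. **Check.** If some $(h,\sigma)$ has $\langle c_i\cdot(y_i-p_i)\rangle_h>2\eta$, add $\eta c_i$ to $p_i$ for all $i$ with $z_i\in h$, and go to Step 2.

4. **Try.** A plan $\sigma$ at time $t$ with measurement $\hat v$ is *overrated at* $h$ if $Q(h,\sigma)>\hat v(h)+(T-t)\Delta$. Let $\sigma\in\Sigma_0=\Pi$ maximize $Q$, and take a measurement $\hat v$. If $\sigma$ is not overrated, return it.

5. **Descend.** For each $i$, take a measurement $\hat v_i$ of $\sigma o_i$. If some $\sigma o_i$ is overrated at some pattern, replace $(\sigma,\hat v)$ by $(\sigma o_i,\hat v_i)$ and repeat this step. Otherwise choose $h$ at which $\sigma$ is overrated, and let $c_i$ now minimize $\|\hat v_i-Ac\|_\infty$ over $\|c\|_2\le1$.

6. **Repair.** Apply the first case that holds.
   - (a) If $\|\hat v_i-Ac_i\|_\infty>\eta$ for some $i$, store $\sigma o_i$ as a new test with column $\hat v_i$. Go to Step 1.
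   - (b) If $\langle c_i\cdot(p_i-y_i)\rangle_h>2\eta$, subtract $\eta c_i$ from $p_i$ for all $i$ with $z_i\in h$. Go to Step 2.
   - (c) Otherwise put $D(h')=\langle c_i\cdot y_i\rangle_{h'}-\hat v(h')$ for $h'\in H_t$. Declare $u(\sigma)$ permanently invalid at every $h'$ with $|D(h')|>5\eta$. Go to Step 1.

---

Step 5 ends at a time $t<T$, because plans at time $T$ are never overrated. A *phase* begins at each execution of Step 1, and a *round* at each execution of Step 2. We abort the run if it needs more than $m$ slots for one time, more than $2T|U|m$ phases, or more than

$$K=\lceil 2T|U|m/(\theta\eta^2)\rceil+1$$

rounds in one phase.

**Theorem 1.** *Safe Learning in Stochastic POMDPs*
Consider any POMDP, any history space with parameters $(N,d,\theta)$ and any finite class $\Pi$. For suitable $n$ and $n'$, the algorithm in Figure 1 uses

$$\mathrm{poly}\big(d,\ |U|,\ T,\ 1/\theta,\ 1/\varepsilon,\ \log N,\ \log|\Pi|,\ \log(1/\delta)\big)$$

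episodes. With probability at least $1-\delta$, it returns $\hat\pi\in\Pi$ such that every $\pi\in\Pi$ satisfies

$$J(\hat\pi)\ \ge\ J_\zeta(\pi)-\varepsilon\ \ge\ J(\pi)-\mathrm{esc}(\pi)/\zeta-\varepsilon .$$

The proof takes three lemmas. Let $b_i$ be the law of the next state given $z_i$, the action and $o_i$. Put $\ell_i=b_i(S\setminus G_{t+1})$ and $p_i^*=\mathbb E[y_i\mid z_i,o_i]$. Entry $j$ of $p_i^*$ is the value of test $j$ from $b_i$, so $p_i^*\in[0,1]^m$. The notation $\tilde O$ hides polylogarithmic factors in $1/\delta$ and in the arguments of the polynomial above.

**Lemma 4.** *Accuracy of the Samples*
For polynomial $n$ and $n'$, the following statements hold throughout the run with probability at least $1-\delta$.

- **(E1)** Every measurement is within $\zeta$ of the value vector of its plan. In every sample of Step 1, every pattern contains at least $n\theta/2$ records.
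- **(E2)** Every sequence $(c_i)$ formed in Step 2 or Step 5 satisfies $|\langle c_i\cdot(y_i-p_i^*)\rangle_h|\le\eta$ for all $h$.
- **(E3)** Suppose $h$ identifies $s$, $\sigma\in\Sigma_t$, and $(s,u(\sigma))$ is safe. Then $\langle\ell_i\rangle_h\le2\zeta$, and $\langle v(b_i,\sigma o_i)\rangle_h$ and $\langle w(b_i,\sigma o_i)\rangle_h$ are within $\eta$ of $v(s,\sigma)$ and $w(s,\sigma)$, respectively.
- **(E4)** For every sequence formed in Step 5, the vector $(\langle c_i\cdot y_i\rangle_h)_h$ is within $\eta$ of a vector in $W_t$ of maximum norm at most $\sqrt m$.

*Proof.* The run makes at most $2T|U|mK(1+Tn)$ measurements, each from fresh episodes. By the Chernoff and Hoeffding bounds, $n'=\tilde O(\theta^{-1}\zeta^{-2}\log 2N)$ gives the first part of (E1). The second part fails with probability at most $e^{-n\theta/8}$ per pattern and sample.

Now condition on everything before a phase. The tests and the valid actions stay fixed during the phase. There are at most $Z=TN|\Pi|(|U|n)^T$ pairs $(h,\sigma)$ with $t<T$. We may imagine that a table of independent measurements is drawn right after Step 1. For each round, it holds one measurement of every $\pi\in\Pi$, and one of $\sigma o_i$ for every $\sigma$ and $i$. Steps 4 and 5 read from this table.

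For (E3) and (E4), condition on the samples for times before $t$, which determine $\Sigma_t$. Fix $h$, $\sigma$ and a round. The tuples $(z_i,o_i,y_i,\hat v_i)$ are independent and identically distributed, and the vector $c_i$ of Step 5 is a fixed function of $\hat v_i$. Condition further on which records lie in $h$. In the situation of (E3), the mean of $\ell_i$ is at most $\zeta$, and by (1) the other two terms have means $v(s,\sigma)$ and $w(s,\sigma)$. For any $h$, the term $c_i\cdot y_i$ has mean $\int g\,db_h$, where $g(s)$ is its mean when the roll-in ends in $s$. Averaging over the slot shows $|g|\le\sqrt m$. Thus (E3) and (E4) concern at most $(K+3)Z$ averages.

For (E2), the sequences depend on the data, and we count possible runs as in [9]. Condition on all $z_i$, all $o_i$ and the table. The $y_i$ are then independent with means $p_i^*$. A round that does not end the phase ends in one of at most $Z+1$ ways: by Step 3 for some $(h,\sigma)$, or by Step 6(b). The updates have the fixed step size $\eta$. Hence the outcomes of the earlier rounds determine the predictions, the Q-function and all sequences $(c_i)$ of the current round. Each round involves at most $2Z$ combinations of a sequence and a pattern. So all averages in (E2) belong to a fixed collection of at most

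$$2Z\sum_{r<K}(Z+1)^r\le2(Z+1)^K$$

averages, whose coefficients do not depend on the $y_i$.

Each average above has at least $n\theta/2$ independent terms. These are bounded by $m$ where the tolerance is $\eta$, and by $1$ where it is $\zeta$. Each estimate therefore fails with probability at most $2\exp(-\Omega(n\theta\eta^2/m^2))$. A union bound over all averages and phases shows that $n=\tilde O(m^2K\log Z/(\theta\eta^2))$ suffices. Such a polynomial $n$ exists because $\log Z$ grows only logarithmically with $n$. ∎

From now on we assume (E1)–(E4).

**Lemma 5.** *Termination*
The run is not aborted.

*Proof.* We bound the three kinds of changes separately.

*Predictions.* Fix a phase and a pair $(t,u)$. The quantity $\frac1n\sum_i\|p_i-p_i^*\|_2^2$ starts at no more than $m$. In Step 3, (E2) gives $\langle c_i\cdot(p_i^*-p_i)\rangle_h>\eta$. The update therefore lowers $\langle\|p_i-p_i^*\|_2^2\rangle_h$ by more than $2\eta^2-\eta^2$. By (E1), it lowers the full average by more than $\theta\eta^2/2$. Step 6(b) is the same with $-c_i$ in place of $c_i$. Summing over $(t,u)$, a phase has at most $K$ rounds.

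*Tests.* The columns stored for one time satisfy the hypotheses of Lemma 2 with $\rho=\eta$ and $M=1$. So fewer than $m$ tests are stored for each time.

*Invalid actions.* Suppose Step 6(c) is reached. Since $\sigma$ is overrated at $h$, we have $Q(h,\sigma)>0$. So $u=u(\sigma)$ is still valid at $h$, and $Q(h,\sigma)=\langle B_i\rangle_h$. No $\sigma o_i$ is overrated, and case (a) does not apply. Inserting the $c_i$ of Step 5 into the minimum defining $B_i$ gives

$$\hat v(h)+(T-t)\Delta<Q(h,\sigma)\le\langle c_i\cdot p_i\rangle_h+\eta+(T-t-1)\Delta .$$

Since case (b) does not apply either, $D(h)>\Delta-3\eta\ge13\eta\sqrt m$.

Every earlier vector $D$ for the same $(t,u)$ has absolute value at most $5\eta$ at $h$, because $u$ is still valid there. A combination of at most $m$ of them, with coefficient vector of Euclidean norm at most $1$, is at most $5\eta\sqrt m$ at $h$. The new vector thus has distance greater than $\rho=8\eta\sqrt m$ from all such combinations. By (E1) and (E4), every $D$ is within $2\eta=\rho/(4\sqrt m)$ of a vector in $W_t$ of maximum norm at most $M=2\sqrt m$. By Lemma 2, Step 6(c) occurs fewer than $m$ times for each $(t,u)$.

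Hence there are at most $1+T(m-1)+T|U|(m-1)\le2T|U|m$ phases. ∎

**Lemma 6.** *Safe Pairs Stay Valid and Are Not Underrated*
Let $h\in H_t$ identify $s$.

1. If $(s,u)$ is safe, then $u$ is never declared invalid at $h$.
2. Whenever Step 4 is reached, $Q(h,\sigma)\ge w(s,\sigma)-5\eta(T-t)$ for all $\sigma\in\Sigma_t$.

*Proof.* Suppose $(s,u)$ is safe. Then $G_{t+1}$ is nonempty. Choose one identifying pattern for each of its states. Let $q_i$ be the distribution that gives mass $b_i(s')$ to the pattern of $s'$, and adds the remaining mass $\ell_i$ to any one of the chosen patterns. By (E1), every measurement $a$ of a plan $\tau$ at time $t+1$ satisfies

$$|q_i\cdot a-v(b_i,\tau)|\le\ell_i+\zeta .\tag{3}$$

Applied to the tests, this gives $\|A^\top q_i-p_i^*\|_2\le\sqrt m(\ell_i+\zeta)$. By (E3), the average of the right side over $h$ is at most $3\sqrt m\,\zeta\le\eta$. With (E2), every sequence $(c_i)$ formed for a plan with first action $u$ satisfies

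$$|\langle c_i\cdot y_i-q_i\cdot Ac_i\rangle_h|\le2\eta .\tag{4}$$

For the first claim, consider Step 6(c) and the six numbers

$$\langle c_i\cdot y_i\rangle_h,\quad\langle q_i\cdot Ac_i\rangle_h,\quad\langle q_i\cdot\hat v_i\rangle_h,\quad\langle v(b_i,\sigma o_i)\rangle_h,\quad v(s,\sigma),\quad\hat v(h).$$

Consecutive ones differ by at most $2\eta$, $\eta$, $3\zeta$, $\eta$ and $\zeta$. These bounds follow, in order, from (4), the failure of case (a), inequality (3) with (E3), (E3), and (E1). Since $4\zeta\le\eta$, we obtain $|D(h)|\le5\eta$, and $u$ stays valid.

We prove the second claim by backward induction. It holds with equality at time $T$. If $(s,u(\sigma))$ is unsafe, then $w(s,\sigma)=0\le Q(h,\sigma)$. Otherwise the action is valid. Let $c_i$ be the minimizers of Step 2. Since Step 3 made no update, $\langle c_i\cdot p_i\rangle_h\ge\langle c_i\cdot y_i\rangle_h-2\eta$. A maximum is at least an average, so (4) gives

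$$Q(h,\sigma)\ge\big\langle c_i\cdot p_i+q_i\cdot(Q(\cdot,\sigma o_i)-Ac_i)\big\rangle_h\ge\langle q_i\cdot Q(\cdot,\sigma o_i)\rangle_h-4\eta .$$

The distribution $q_i$ is supported on identifying patterns. Moreover, $w$ is nonnegative and vanishes outside $G_{t+1}$. The induction hypothesis therefore yields

$$q_i\cdot Q(\cdot,\sigma o_i)\ge w(b_i,\sigma o_i)-5\eta(T-t-1).$$

Averaging and applying (E3) completes the induction. ∎

*Proof of Theorem 1.* By Lemma 5, the algorithm returns a policy $\hat\pi$ that maximizes $Q$ at time $0$ and is not overrated. The only pattern $h_0$ at time $0$ identifies $s_0$. By (E1) and Lemma 6, every $\pi\in\Pi$ satisfies

$$J(\hat\pi)\ge Q(h_0,\hat\pi)-T\Delta-\zeta\ge J_\zeta(\pi)-5T\eta-T\Delta-\zeta\ge J_\zeta(\pi)-\varepsilon .$$

Lemma 1 gives the second inequality of the theorem. The run uses at most $2T|U|m\,(T|U|n+K(1+Tn)n')$ episodes. With $L=T+\log(N|\Pi|)$, this is $\tilde O(m^{10}T^{12}|U|^3L^2\theta^{-4}\varepsilon^{-8})$. ∎

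We now turn to the second module. No roll-ins are given, and every episode starts in $s_0$. Fix $l\ge1$ and write $t^-=\max(t-l,0)$.

**Definition 4.** *$(l,\kappa)$-Identifiable POMDPs*
Let $S$ be finite and $0<\kappa\le1$. For $0<t<T$, let $C_t$ be a known family of at most $N$ patterns, including the trivial one, that depend only on the steps from $t^-$ to $t$. The POMDP is *$(l,\kappa)$-identifiable* if for every state $s'$ reachable at time $t$ there is a pattern $h_t(s')\in C_t$ with two properties.

- Under every policy, the occurrence of $h_t(s')$ implies $s_t=s'$.
- Under uniformly random actions from any state reachable at time $t^-$, we have $\Pr(h_t(s'))\ge\kappa\Pr(s_t=s')$.

The learner is not told which patterns these are, and states may be arbitrarily hard to reach. Let $\pi^{[t]}$ follow $\pi$ until time $t^-$ and act uniformly at random from then on. Put

$$\alpha=\frac{\varepsilon\kappa}{12T|S|^2|U|^{2l}},\qquad I=\lfloor|S|\log_2(1/\alpha)\rfloor+1,\qquad \beta=\frac{\zeta\alpha}{T|S||U|},\qquad\theta=\frac{\kappa\alpha\beta}{4TI},$$

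where $\zeta$ is given by (2) for $d=|S|$ and accuracy $\alpha$. A shorter horizon only increases the threshold in (2), so Theorem 1 applies with this $\zeta$ to every call below.

---

**Fig. 2. Exploration Strategy**

Let $\Psi$ contain only the uniformly random policy. For $t=1,\dots,T-1$, perform the following stage.

1. Repeat $I$ times:
   - For each $\psi\in\Psi$ not yet treated in this stage, estimate the probabilities of all patterns in $C_t$ to within $\alpha/2$. A pattern is *seen* once one of its estimates is at least $\alpha$. If all patterns are seen, leave the loop.
   - Run Figure 1 with horizon $t$, accuracy $\alpha$ and the history space built so far. The candidates follow some $\pi\in\Pi$ until $t^-$, then play a fixed action sequence, and have the indicator of an unseen pattern as payoff.
   - If the returned candidate is built from $\pi$, add $\pi^{[t]}$ to $\Psi$.
2. Let $\nu_t$ run a uniformly chosen member of the present $\Psi$. Obtain $H_t$ by screening $C_t$.

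Finally, run Figure 1 with horizon $T$, accuracy $\alpha$ and class $\Pi$.

---

**Theorem 2.** *Learning with Exploration*
In an $(l,\kappa)$-identifiable POMDP, the algorithm in Figure 2 uses

$$\mathrm{poly}\big(|S|,\ |U|^l,\ T,\ 1/\kappa,\ 1/\varepsilon,\ \log N,\ \log|\Pi|,\ \log(1/\delta)\big)$$

episodes. With probability at least $1-\delta$, it returns $\hat\pi\in\Pi$ with $J(\hat\pi)\ge\max_{\pi\in\Pi}J(\pi)-\varepsilon$.

*Proof.* There are at most $TI$ calls, each with at most $|\Pi||U|^lN$ candidates. Divide $\delta$ among the calls, estimates and screenings, and assume that all succeed. The bound on episodes follows from Theorem 1.

Call $s$ *known* at time $t$ if $h_t(s)$ is seen during stage $t$. The state $s_0$ is also known. Throughout stage $t$, every member of $\Psi$ acts uniformly from time $t^-$ on.

*Known states are safe.* Let $s$ be known at time $j$. Some $\psi\in\Psi$ reaches it with probability at least $\alpha/2$ and acts uniformly from $j^-$ on. Suppose uniform actions lead from $s$ to $s'$ at time $k$ with probability at least $\beta$, where $j\le k<T$ and $k>0$. Then $h_k(s')$ has probability at least $\kappa\alpha\beta/2$ under $\psi$. Since $|\Psi|\le TI$, it has probability at least $2\theta$ under $\nu_k$. It survives screening, so $s'\in G_k$.

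In particular $s\in G_j$, and uniform actions from $s$ lead outside $G_k$ with probability at most $|S|\beta$ for each $k$. Every pair $(s,u)$ is therefore safe, because $|U||S|\beta\le\zeta$. By Lemma 1, uniform actions from $s$ ever meet an unsafe pair with probability at most $T|S|\beta/\zeta\le\alpha$. Both conclusions hold in every call with horizon greater than $j$.

*Some call finds nothing new.* Suppose a pattern remains unseen in stage $t$, so that all $I$ calls take place. Consider a call that returns a candidate built from $\pi$ and $h$, where $h$ has probability at least $4|S|\alpha$ under $\pi^{[t]}$. Every policy $\psi$ that is uniform from $t^-$ on satisfies

$$\Pr\nolimits^\psi(h)=\sum_s\Pr\nolimits^\psi(s_{t^-}=s)\,f(s),$$

with $f(s)\in[0,1]$ independent of $\psi$. Some $s$ contributes at least $4\alpha$ for $\pi^{[t]}$. It contributes less than $2\alpha$ for every current member of $\Psi$, since $h$ is unseen. Thus $\max_{\psi\in\Psi}\Pr^\psi(s_{t^-}=s)$ more than doubles and is at least $4\alpha$ afterwards. This can happen at most $\log_2(1/\alpha)$ times for each $s$.

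Hence in one of the $I$ calls the probability is below $4|S|\alpha$. The candidate returned by that call has value below $4|U|^l|S|\alpha$. By Theorem 1, all candidates of that call satisfy

$$J_\zeta<(4|U|^l|S|+1)\,\alpha.\tag{5}$$

*Unknown states are rarely reached.* Let $\pi\in\Pi$, and let $s'$ be reachable but not known at time $t$. Let $E$ be the event that $s_0,\dots,s_{t^-}$ are all known, and put $x=\Pr^\pi(E,\ s_t=s')$. Under $\pi^{[t]}$, the events $E$ and $h_t(s')$ occur together with probability at least $\kappa|U|^{-l}x$. Given $E$, an unsafe pair has probability at most $\alpha$.

Now $\pi^{[t]}$, with the indicator of $h_t(s')$ as payoff, is a mixture of candidates covered by (5). One of them has safe value at least $\kappa|U|^{-l}x-\alpha$. Therefore

$$x\le6|U|^{2l}|S|\alpha/\kappa=\frac{\varepsilon}{2T|S|}.$$

Summing over the first unknown state and its time, $\pi$ visits an unknown state before time $T$ with probability at most $\varepsilon/2$. In the final call we thus have $J_\zeta(\pi)\ge J(\pi)-\varepsilon/2$, and that call loses at most $\alpha\le\varepsilon/2$. ∎

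## 4 Results for Specific Settings

We first return to the setting of [1], now with stochastic transitions and observations. The dynamics do not depend on time, and an episode may continue for $T$ steps after an initial exploration. A list identifies $s$ if every state path that can generate it ends in $s$.

**Corollary 1.** *The Optimal Solution on Belief States*
Let $S$ and $O$ be finite. Suppose that, for each state, a given exploration behavior produces a list identifying it with probability at least $\theta$. Then $\mathrm{poly}(|S|,|U|,|O|,T,1/\theta,1/\varepsilon,\log(1/\delta))$ episodes suffice to find, with probability $1-\delta$, a policy within $\varepsilon$ of the optimal belief-state policy.

*Proof.* The set of all lists identifying $s$ depends only on which kernel entries are positive. It is therefore one of at most $|S|\,2^{|S|^2|U||O|}$ known candidate patterns. Screen these at level $\theta/2$, and use the given behavior as the roll-in for every $0<t<T$. All states are identified, so $J_\zeta=J$. Apply Theorem 1 with $d=|S|$ and the class of Lemma 3, halving $\varepsilon$ and $\delta$. ∎

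The number of episodes depends neither on the length of the identifying lists nor on how many there are. In particular, no $k$-complete history space in the sense of [1] has to be built.

**Corollary 2.** *Occasional Decodability*
Let $S$ and $O$ be finite. Suppose that, under uniformly random actions and given the states at times $t^-$ and $t$, the list between these times determines $s_t$ with probability at least $\kappa$. Then $\mathrm{poly}(|S|,|O|,|U|^l,T,1/\kappa,1/\varepsilon,\log(1/\delta))$ episodes from $s_0$ suffice to find an $\varepsilon$-optimal policy with probability $1-\delta$.

*Proof.* Let $h_t(s')$ be the set of all such lists that determine $s'$. It depends only on the supports of the kernels, so Definition 4 holds with $N\le1+|S|\,2^{T|S|^2|U||O|}$. Apply Theorem 2 and Lemma 3. ∎

This class is not contained in the revealing or decodable classes. Take any finite POMDP, and add an action that jumps to a uniformly random state, displays its name and forfeits the payoff. The result satisfies Corollary 2 with $l=1$ and $\kappa=1/(|S||U|)$. The new action says nothing about the state that was left. If we start from a combination lock, no short future reveals whether the agent is on track, and a short window of correct actions does not decode this either.

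**Corollary 3.** *Agnostic Learning with a Simulator*
Let $S$ be finite and $O$ arbitrary. Suppose the learner can draw a state at time $t$ from a law $\mu_t$, and can save and restore it without seeing it. Given $C$, with probability $1-\delta$ it can find $\hat\pi\in\Pi$ such that $J(\hat\pi)\ge J(\pi)-\varepsilon$ for every $\pi\in\Pi$ satisfying

$$\Pr\nolimits^\pi(s_t=s)\le C\mu_t(s)\quad\text{for all }s\text{ and }0<t<T.$$

It uses $\mathrm{poly}(|S|,C,|U|,T,1/\varepsilon,\log|\Pi|,\log(1/\delta))$ episodes.

*Proof.* Save $N$ states for each time. The roll-in restores one of them at random and shows its index, and each index is a pattern. Thus $\theta=1/N$ and $d=|S|$. Put $\lambda=\ln(T|S|/\delta)$. With probability $1-\delta$, every state with $\mu_t(s)\ge\lambda/N$ is saved, and then $\mathrm{esc}(\pi)\le TC|S|\lambda/N$. Since $1/\zeta$ grows only logarithmically with $N$, a polynomial $N$ gives $\mathrm{esc}(\pi)/\zeta\le\varepsilon$. Apply Theorem 1 and halve $\varepsilon$ and $\delta$. ∎

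## 5 Discussion

Two questions concern the limits of the approach.

1. Is it enough to identify the states visited on most trajectories?
2. Can the algorithm be run efficiently?

Theorem 1 tolerates an escape probability that is polynomially small. Some restriction of this kind is necessary, because a few unidentified states can cancel the signal from all the others. A similar effect is known for misspecified linear features [10].

**Theorem 3.** *Nearly Complete History Spaces Do Not Suffice*
Let $k\ge1$ and $0<\lambda\le1/4$. There is a family of POMDPs with $|U|=|O|=2$, $T=k+1$ and $|\Pi|=2^k$, with history spaces satisfying $N,d,1/\theta\le2k+2$, such that the following holds. In each member, some $\pi\in\Pi$ has $J(\pi)\ge3/4$ and $\mathrm{esc}(\pi)=\lambda$. Any algorithm that, in every member, finds a policy in $\Pi$ with $J>1/2$ with probability at least $1/2$ needs at least $\frac14e^{\lambda^2k/2}-1$ episodes.

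*Proof.* The members are indexed by $x\in\{0,1\}^k$. All observations are $0$ except the last, which is the payoff. The first action has no effect, and $\Pi$ consists of all sequences $u_1,\dots,u_k$.

With probability $1-\lambda$, the first step leads to the state $(i,x_i)$ for a uniform index $i$. A state $(i,a)$ persists until time $i$. It then turns into *won* if $u_i=a$, and into *lost* otherwise. These outcomes pay $1$ and $0$ at the end.

With probability $\lambda$, the first step enters a separate branch. This branch counts the fraction $f$ of indices with $u_j=x_j$. It pays $1$ with probability $\frac12-\frac{1-\lambda}{\lambda}(f-\frac12)$, truncated to $[0,1]$.

For $0<t<T$, the roll-in chooses uniformly among *won*, *lost* and the states $(i,a)$ with $i\ge t$, and names its choice. Such episodes do not depend on $x$. The policy $x$ has value at least $1-\lambda$ and escape probability $\lambda$.

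An action sequence with $|f-\frac12|\le\lambda/2$ has value exactly $1/2$. Let $x$ be uniform. Couple the run with one in which all episodes from $s_0$ pay a fair coin, so that the two runs agree until a sequence violates this inequality. In the second run, all sequences are independent of $x$. By Hoeffding's inequality, each violates the inequality with probability at most $2e^{-\lambda^2k/2}$. With $r$ episodes and one output, the success probability is therefore at most $2(r+1)e^{-\lambda^2k/2}$. ∎

For $\lambda=k^{-1/3}$, the escape probability tends to zero while the number of episodes is superpolynomial.

The second question has no positive answer here. Step 2 of Figure 1 enumerates exponentially many plans. By the construction after Corollary 2, the problem contains planning in arbitrary finite POMDPs, for which no efficient algorithm is expected [11]. Our exponents are also large, and for $\kappa=1$ the bounds of [4,5] are sharper under their realizability assumptions. We leave open the optimal number of episodes, and whether polynomially many calls to an ordinary planner suffice.

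## 6 Related Work

In [1], identifying lists, valid actions and the separation of exploration from learning are introduced for deterministic systems. Step 6(c) plays the role of their Criterion B: an action is trusted at a pattern until the data contradict it. Their Q-function is followed only on identifying lists. Ours is indexed by plans, which allows it to evaluate behavior under uncertainty.

In [12], Angluin shows that a deterministic automaton can be learned from membership queries, given strings that reach all its live states. Theorem 1 can be read as a stochastic and agnostic counterpart. Extracting a new test from a failed prediction is standard in automata learning [13], and describing a state by the values of tests is the idea behind predictive state representations [14]. In [15], conditional samples are used to learn hidden Markov models without actions.

In [6], Krishnamurthy, Li and Sekhari give the result closest to ours. They learn agnostically in Block MDPs, where each observation determines the state. They use resets to a distribution together with resets to visited states, and they assume pushforward concentrability, meaning that the reset distribution dominates every one-step transition. Their algorithm builds an emulator from sampled observations, uses test policies, and refits after Monte Carlo checks. We follow this general design. In our setting, however, an observation neither determines the state nor can be revisited, and parts of the system may not be covered at all. The backup in Step 2 and the repairs in Step 6 address these differences. Corollary 3 extends their polynomial guarantee to POMDPs, history-dependent policies and single-policy coverage. Resets to a covering distribution alone are insufficient [6]; see also [16]. Earlier policy search methods need exponentially many samples in the horizon [17], or a completeness property of the policy class to compete with the optimum [18].

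In [3,4,5], polynomial bounds are obtained for revealing POMDPs, decodable POMDPs and stable predictive state representations with known core tests. Our tests are discovered during learning and may be as long as the horizon. In [19], the hidden states are disclosed after each episode, whereas our learner never receives a state label. Among our tools, the determinant argument [7], the correction of predictions [8] and the counting of adaptive runs [9] are known. The count of eliminations in Lemma 5 follows the low-rank elimination argument of [20].

## 7 Conclusion

Identifying histories suffice for learning in stochastic POMDPs, although the state does not remain known after it has been identified. Polynomially many episodes are enough to match every policy in a given class that keeps to identified states, with no model class, no observability condition and no dependence on the observation space. In finite systems whose states are all identified with non-negligible probability, this yields a policy close to the optimal solution on belief states. The required exploration can itself be learned when short random action sequences occasionally identify the state they lead to.
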